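# The Limits of Binary Reductions in Estimating Classifier Accuracies Without Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to assess $K$-class classifiers without labels is to split the classes into two groups and solve the resulting binary problems. Jaffe, Nadler and Kluger proposed to estimate the class probabilities and per-class accuracies in this way. Can such a reduction be consistent, and how many classifiers does it need? Without any reduction, three conditionally independent classifiers suffice. We prove that one-vs.-all splits require exactly $2K-1$, even for arbitrarily accurate classifiers, and we find the order of the unavoidable error below this threshold. We then show that no other choice of splits restores a constant. With $2\lceil\log_2K\rceil$ classifiers, all splits together may fail to reveal whether a class contains 99% of the instances or fewer than 1%. Finally, for sufficiently many identical accurate classifiers, binary reductions always determine the confusion matrix if and only if no three classes are equally likely. Their minimax rate is then $n^{-1/6}$, instead of $n^{-1/2}$. Our main construction is based on Haar functions on three binary trees.

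## 1 Introduction

Suppose that $m$ classifiers of unknown reliability assign each of $n$ unlabeled instances to one of $K$ classes. In the model of Dawid and Skene (1979), their predictions are independent given the true class. The task is to estimate the class probabilities and the confusion matrices from the predictions alone.

For $K=2$, Jaffe, Nadler and Kluger (2015) solved this problem using moments of order at most three. For $K>2$, they suggested merging the classes into two groups and applying a binary method to each such split. They stated that the one-vs.-all splits yield consistent estimates of the class probabilities and of the diagonals of the confusion matrices. They also showed that the first two moments of all splits do not determine the full matrices. This leads to two questions: (i) which splits, and moments of what order, determine the class probabilities and diagonals; and (ii) can higher moments of the splits recover the full confusion matrices, and at what rate?

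The first question is not settled by their work, because independence given the true class does not imply independence given the *group* that contains it. In Sec. 2 we give a three-class example in which their tensor-based estimates of the class probabilities converge to $(1/2,1/2,1/2)$. The rest of the paper determines how far any binary method could improve on this.

In Sec. 3 we prove that one-vs.-all splits require moments of order exactly $2K-1$. For classifiers with error rates at most $\epsilon$, moments of a lower order $d\ge2$ leave an ambiguity of order exactly $\epsilon^{d-1}$. We also give a lower bound for other families of splits. Sec. 4 contains our main result: even with *all* splits, the required order grows with $K$. Sec. 5 answers question (ii).

The following table summarizes the answer to question (i), with terms defined in Sec. 2. A moment of order $d$ involves $d$ distinct classifiers, so the entries are also numbers of classifiers.

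| Data used | Classifiers | Order needed for the class probabilities |
|---|---|---|
| Unreduced predictions | regular | at most $3$ (Kruskal, 1977) |
| All splits | regular, identical | between $2\lceil\log_2K\rceil+1$ and $2K-1$ |
| Splits of which only $h$ separate some two classes | $\epsilon$-accurate | more than $(K-2)/h$ |
| One-vs.-all splits | $\epsilon$-accurate | exactly $2K-1$ |

**Related Work.** Identifiability from three unreduced classifiers follows from the theorem of Kruskal (1977), see Allman et al. (2009). Efficient tensor algorithms were developed by Anandkumar et al. (2012), Jain and Oh (2014) and Zhang et al. (2014). Binary reductions also appear, under their own modeling assumptions, in Karger et al. (2013) and Fu et al. (2020).

A single split yields a mixture of $K$ binary product distributions. The threshold $2K-1$ is classical for binomial mixtures (Teicher, 1963). It extends to grouped samples (Rabani et al., 2014; Vandermeulen and Scott, 2019) and to separated product mixtures (Tahmasebi et al., 2018; Gordon et al., 2024). These are the closest earlier results, and our proof that order $2K-1$ suffices adapts the standard annihilating-polynomial argument.

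The known lower bounds, however, do not measure the cost of a reduction. Their examples have all components on a line, and are ambiguous even before any labels are merged. Our examples have invertible confusion matrices, are identified by three unreduced classifiers, and must agree on many splits at once. They use two classical ingredients: equally spaced cosines, as in Chebyshev quadrature, and Viète's product formula. The cyclic perturbation used in Sec. 5 is that of Jaffe et al. (2015).

## 2 Problem Setup

Let $Y\in\mathcal Y=\{1,\dots,K\}$, where $K\ge3$ and $p_y=\Pr(Y=y)>0$. The predictions $f_1,\dots,f_m$ are jointly independent given $Y$, with confusion matrices
$$\psi^i_{ky}=\Pr(f_i=k\mid Y=y).$$
We call $\theta=(p,\psi^1,\dots,\psi^m)$ a *model*. The $n$ instances are i.i.d.

A model is *regular* if each $\psi^i$ is invertible and each diagonal entry is strictly the largest in its column. For $0<\epsilon<1/2$, it is *$\epsilon$-accurate* if all $\psi^i_{kk}\ge1-\epsilon$. Accurate models are regular, by diagonal dominance.

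By Kruskal's theorem, the joint law of three classifiers with invertible confusion matrices determines $p$ and these matrices up to a common permutation of the true classes. Among regular models the permutation is fixed, so three unreduced classifiers suffice.

A *split* is a nonempty proper subset $A\subset\mathcal Y$. It defines binary classifiers $f_i^A=\mathbf 1\{f_i\in A\}$. Writing $\psi^i(A|y)=\sum_{k\in A}\psi^i_{ky}$, their moments are
$$M(A,S)=\mathbb E\prod_{i\in S}f_i^A=\sum_yp_y\prod_{i\in S}\psi^i(A|y),\qquad S\subseteq\{1,\dots,m\}.\tag{1}$$
The *order* of this moment is $|S|$. Knowing the moments of all orders is the same as knowing the joint law of $(f_1^A,\dots,f_m^A)$.

A *binary reduction* is any estimator that depends on the data only through the empirical versions of the moments (1). This includes spectral and likelihood methods applied to each split, with their outputs combined in any way. It excludes methods that link different splits instance by instance, which can reconstruct the unreduced predictions.

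**An example.** Take three equally likely classes. Each classifier is correct with probability $2/3$, and otherwise predicts the next class in cyclic order. For $A=\{k\}$, the variable $\psi^i(A|Y)$ is uniform on $\{0,1/3,2/3\}$. Hence the off-diagonal covariances are positive and have the expected rank-one form, while the off-diagonal entries of the centered third-order tensor vanish. The tensor method of Jaffe et al. concludes that the split is balanced, so $\hat p_k\to1/2$ for every $k$ and every $m\ge3$. Their argument does apply if independence also holds given the binary label, for example when errors are spread uniformly over the wrong classes.

All our lower bounds use *identical* classifiers, $\psi^i=\psi$, and hence also apply to the general model. In this case
$$M(A,S)=\mathbb E\,V_A^{|S|},\qquad V_A=\psi(A|Y).$$
The *twin* of such a model is obtained by exchanging the names of classes 1 and 2, both in $p$ and in the rows and columns of $\psi$. If $A^*$ is the image of $A$ under this exchange, then
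$$V_A\text{ in the twin has the law of }V_{A^*}\text{ in the original model.}\tag{2}$$
Thus only splits that separate 1 from 2 can distinguish a model from its twin.

The next lemma turns agreement of moments into a statistical lower bound. Like all our results, it is proven in the appendix.

**Lemma 1.** *Let $\theta_n,\theta_n'$ be convergent sequences of models whose limits have strictly positive confusion matrices. Suppose that their moments in some collection differ by $O(n^{-1/2})$. Then there is $c>0$ such that the following holds for all large $n$. For any real parameter $g$, every estimator based on the corresponding empirical moments errs by at least $|g(\theta_n)-g(\theta_n')|/2$ with probability at least $c$, under one of the two models.*

All the pairs of models constructed below have positive confusion matrices. Whenever their moments agree, Lemma 1 therefore rules out consistent estimation from those moments.

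## 3 Estimation from a restricted family of splits

### 3.1 The one-vs.-all splits

Fix $0<p_{\min}\le1/(2K)$, and let $\Theta_\epsilon$ be the set of $\epsilon$-accurate models with all $p_k\ge p_{\min}$. We measure the error in the class probabilities and diagonals by
$$\operatorname{dist}(\theta,\theta')=\max_{i,k}\max\big\{|p_k-p_k'|,\ |\psi^i_{kk}-\psi'^{\,i}_{kk}|\big\}.$$
For $d\le m$, let $\Delta_d(\epsilon)$ be the largest distance between two models in $\Theta_\epsilon$ whose moments up to order $d$ agree on all splits $A=\{k\}$.

**Theorem 1.** *Let $0<\epsilon<1/2$.*

*(a) If $2\le d\le2K-2$, then*
$$c\,\epsilon^{d-1}\le\Delta_d(\epsilon)\le C\epsilon^{d-1},$$
*where $c,C>0$ depend only on $K$ and $p_{\min}$. The lower bound holds for the class probabilities and for the diagonal entries separately.*

*(b) Let $m\ge2K-1$. If the one-vs.-all moments of $\theta,\theta'\in\Theta_\epsilon$ up to order $2K-1$ differ by at most $\delta$, then $\operatorname{dist}(\theta,\theta')\le C'\delta$, where $C'$ depends only on $K,p_{\min},\epsilon$.*

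By part (a), third-order moments are insufficient for every $K\ge3$, however many classifiers are available. If $m\le2K-2$, even the full likelihoods of the $K$ binary problems are insufficient. Part (b) gives a consistent replacement: choose the model in $\Theta_\epsilon$ whose moments are closest to the empirical ones. Its error is $\mathcal O_P(n^{-1/2})$.

### 3.2 Other output codes

One may hope to do better with another family of splits, such as an error-correcting output code (Dietterich and Bakiri, 1995). The next theorem limits this in terms of the code's minimum distance.

**Theorem 2.** *Let $\mathcal F$ be a family of splits, exactly $h$ of which separate classes 1 and 2. If $hd\le K-2$, then for every $\epsilon\in(0,1/2)$ there are two $\epsilon$-accurate models with $p_1\ne p_1'$ whose moments up to order $d$ agree on all of $\mathcal F$.*

For example, the threshold splits $\{1,\dots,k\}$ need at least $K-1$ classifiers. Any code of length $O(\log K)$ needs $\Omega(K/\log K)$.

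## 4 Estimation from all splits

We now allow all $2^{K-1}-1$ binary problems. For large $K$ their moments far outnumber the parameters, so one might expect a fixed order to suffice. Our main result shows that it does not.

**Theorem 3.** *(a) For every $K\ge3$ and $\gamma>0$ there are two regular models with identical classifiers such that*
$$p_1>1-\gamma,\qquad p_1'<\gamma,$$
*and whose moments up to order $2\lceil\log_2K\rceil$ agree on every split.*

*(b) If $K\ge4$ is a power of two, there are two regular models with identical classifiers and $p_1=2p_1'$, whose moments up to order $2\log_2K-2$ agree on every split. In both models, all class probabilities are at least $2/(3K)$. The smallest singular value of $\psi$, and the gap between the two largest entries of each column, are at least $K^{-C}$ for an absolute constant $C$.*

Thus, with $m\le2\lceil\log_2K\rceil$ classifiers, the laws of all binary problems give no better worst-case estimate of $p_1$ than the constant $1/2$. The example in part (a) has nearly tied entries. Part (b) shows that the logarithmic barrier persists for polynomially conditioned models, the setting in which tensor methods are efficient.

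### 4.1 A construction from three trees

Invertibility requires $K$ linearly independent rows, and each new label doubles the number of splits that must agree. We therefore design labels whose addition to a separating split only *permutes* the values of $V_A$ among equally likely classes. Such labels increase the rank but impose no new moment equations.

Take three complete binary trees. Tree $j$ has a depth $D_j\ge0$, positive steps $s_{j1},\dots,s_{jD_j}$, a point $(\alpha_j,\beta_j)\in\mathbb R^2$, and a mass $P_j>0$, where $\sum_jP_j=1$. The leaves will be the classes, and each internal node will supply a label whose row is a Haar function. Define
$$\phi_j(t)=\prod_l\cosh(s_{jl}t),\qquad\sigma_j=\sum_ls_{jl},$$
and let $s$ be the smallest step, with $s=1$ if there are none. The next lemma reduces agreement on all splits to a single equation.

**Lemma 2.** *Assume the following.*

*(T1) The three points $(\alpha_j,\beta_j)$ are not collinear.*

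*(T2) For some $c,c'\in\mathbb R$, consider the $3\times3$ matrix with $j$-th column*
$$(\sigma_j+\alpha_j+c,\ \ \sigma_j+\beta_j+c,\ \ c'-\alpha_j-\beta_j)^T.$$
*Each of its diagonal entries lies in $[-s/2,s/2]$ and is strictly the largest in its column.*

*(T3) As $t\to0$,*
$$\sum_{j=1}^3P_j\,\phi_j(t)\,(e^{\alpha_jt}-e^{\beta_jt})=O(t^{d+1}).$$

*Then there is a regular model with identical classifiers and $\sum_j2^{D_j}$ classes whose moments up to order $d$ agree with those of its twin on every split. It has $p_j=P_j2^{-D_j}$ for $j=1,2,3$.*

Each additional level in the trees doubles the number of classes and allows two more moments to be matched. This is the source of the bound $2\log_2K$.

### 4.2 An upper bound

Regular models need not be accurate, so Theorem 1(b) does not cover them. Nonetheless, the ambiguity in Theorem 3 disappears at a finite order.

**Lemma 3.** *Among regular models with identical classifiers, the moments up to order $2K-1$ of the splits with $|A|\le2$ determine all $p_k$ and all $\psi_{kk}$.*

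## 5 The full confusion matrix

We now turn to question (ii). Fix $K,m,\epsilon$ and a vector $p$ with all $p_k\ge p_{\min}$, and consider identical classifiers. Define the minimax risk
$$\mathcal R_n(p)=\inf_{\hat\psi}\ \sup_\psi\ \mathbb E\max_{k,y}|\hat\psi_{ky}-\psi_{ky}|.$$
The supremum is over $\epsilon$-accurate matrices. The infimum is over all binary reductions, with access to all splits and all orders.

**Theorem 4.** *Let $m\ge2K-1$.*

*(a) If three classes have the same probability, then $\liminf_n\mathcal R_n(p)>0$. In fact, two different $\epsilon$-accurate matrices give the same joint law on every split.*

*(b) Otherwise, $\mathcal R_n(p)\asymp n^{-1/6}$. This rate is attained from the splits with $|A|\le2$, without knowledge of $p$.*

*Both lower bounds hold for every $m$.*

Part (a) extends the negative result of Jaffe et al. (2015, Theorem 2) from second moments to all orders. Part (b) shows that for almost every $p$, higher moments of the splits do recover the confusion matrix. However, an error of $\delta$ then requires on the order of $\delta^{-6}$ instances, compared with $\delta^{-2}$ for tensor methods on the unreduced data.

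## 6 Summary and Discussion

Merging classes loses information that no binary method can restore. For one-vs.-all splits, the number of classifiers needed rises from three to exactly $2K-1$. For arbitrary splits it is still unbounded in $K$. When the full confusion matrix can be recovered, the worst-case rate drops from $n^{-1/2}$ to $n^{-1/6}$.

Several questions remain. For all splits, we have not closed the gap between $2\lceil\log_2K\rceil+1$ and $2K-1$, except at $K=3$ where the two coincide. We do not know whether a constant order suffices when all splits are used and the classifiers are also highly accurate. Finally, Lemma 3 and the upper bound in Theorem 4 assume identical classifiers, and we make no claim that our estimators are computationally efficient in $K$.

## References

E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

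A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian and C. Ré. Fast and three-rious: speeding up weak supervision with triplet methods. *ICML*, 2020.

S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.

A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. *AISTATS*, 2015. arXiv:1407.7644.

P. Jain and S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. *COLT*, 2014.

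D. Karger, S. Oh and D. Shah. Efficient crowdsourcing for multi-class labeling. *SIGMETRICS*, 2013.

J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

B. Tahmasebi, S. A. Motahari and M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. Preprint, 2018.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 1963.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

Y. Zhang, X. Chen, D. Zhou and M. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *NIPS*, 2014.

## Appendix A. The Empirical Moments

**Proof of Lemma 1.** Let $J=K^m$. Let $Q_n,Q_n'\in\mathbb R^J$ be the laws of the prediction vector under the two models, and let $N,N'$ be the corresponding multinomial counts. The empirical moments are $LN/n$ for a fixed 0/1 matrix $L$, to which we append a row of ones.

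By assumption, $n(Q_n-Q_n')$ is within $O(\sqrt n)$ of $\ker L$. Since $L$ has integer entries, the integer points of $\ker L$ form a full-rank lattice in it. Hence there is an integer vector $z_n\in\ker L$ with
$$\|n(Q_n-Q_n')-z_n\|=O(\sqrt n).$$

There are at least $c_1n^{(J-1)/2}$ integer vectors $x$ with sum $n$ and $\|x-nQ_n\|\le\sqrt n$. For each of them, $x-z_n$ has sum $n$ and lies within $O(\sqrt n)$ of $nQ_n'$. For large $n$, the entries of $Q_n$ and $Q_n'$ are bounded away from zero. Stirling's formula therefore gives
$$\Pr(N=x)\ge c_2n^{-(J-1)/2}e^{-n\,\mathrm{KL}(x/n\,\|\,Q_n)}\ge c_3n^{-(J-1)/2},$$
and likewise $\Pr(N'=x-z_n)\ge c_3n^{-(J-1)/2}$.

Thus $N$ and $N'+z_n$ can be coupled to agree with probability at least $c_1c_3$. On this event $LN=LN'$, so the estimator takes the same value under both models. It then errs by at least half the gap under one of them. The lemma follows with $c=c_1c_3/2$. ∎

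## Appendix B. Restricted Families of Splits

**Proof of the lower bound in Theorem 1(a).** By (2), it suffices to construct a model in which $V_{\{1\}}$ and $V_{\{2\}}$ share their first $d$ moments, while $|p_1-p_2|$ and $|\psi_{11}-\psi_{22}|$ are of order $\epsilon^{d-1}$. Put $r=d-1$.

We start from the two lists $\cos(2l\pi/r)$ and $\cos((2l+1)\pi/r)$, for $0\le l<r$. The function $\cos^jx$ is a trigonometric polynomial with leading term $2^{1-j}\cos jx$. Hence the $j$-th power sums of the two lists agree for $j<r$ and differ for $j=r$.

Merge equal values in each list, leaving one pair of the second list unmerged when $r$ is even. Both lists now have $\lfloor r/2\rfloor+1\le K-1$ atoms, with the same weights, each equal to 1 or 2. Repeatedly halve an atom of largest weight in both lists, until each has $K-1$ atoms. We obtain weights $w_2,\dots,w_K$, within a factor of two of each other, and points $x_y,x_y'\in[-1,1]$, such that
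$$\Lambda_j=\sum_{y=2}^Kw_y\big(x_y^j-(x_y')^j\big)$$
vanishes for $j<r$ but not for $j=r$.

Now treat the points as variables. For a small $\tau$ and two further unknowns $a,b$, set
$$p\propto(w_2+\tau^ra,\ w_2,\ w_3,\dots,w_K),$$
$$u=(1,\ \tau x_2,\ \tau x_3,\dots,\tau x_K),\qquad v=(\tau x_2',\ 1+\tau^rb,\ \tau x_3',\dots,\tau x_K').$$
The equation $\sum_yp_yu_y^j=\sum_yp_yv_y^j$ becomes
$$\tau^ra-w_2\big[(1+\tau^rb)^j-1\big]+\tau^j\Lambda_j-\tau^{r+j}a(x_2')^j=0.$$
For $1\le j\le r+1$, divide it by $\tau^{\min(j,r)}$. The result is a polynomial system, which at $\tau=0$ reads
$$\Lambda_j=0\quad(j<r),\qquad a-rw_2b+\Lambda_r=0,\qquad a-(r+1)w_2b=0.$$
The initial points solve it, with $a=-(r+1)\Lambda_r\ne0$ and $b=-\Lambda_r/w_2\ne0$.

The initial points take $r+1$ distinct values. Choose $r-1$ of them with distinct values, and keep the others fixed. The Jacobian with respect to the chosen points and $(a,b)$ is block triangular. One diagonal block is a scaled Vandermonde matrix, and the other has determinant $-w_2$. By the implicit function theorem, the solution extends continuously to all small $\tau$.

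For a large constant $\lambda$ and small $\tau>0$, define
$$\psi_{1y}=\frac{u_y+2\tau}{1+\lambda\tau},\qquad\psi_{2y}=\frac{v_y+2\tau}{1+\lambda\tau}.$$
These entries are positive and their sum is below one. Place the remaining mass of column $y$ on label $\max(y,3)$. Finally, replace each entry $\psi_{ky}$ by $(1-\tau)\psi_{ky}+\tau/K$, so that all entries are positive.

Rows 1 and 2 are images of $u$ and $v$ under the same affine map, so their first $d$ moments agree. All diagonal entries are $1-O(\tau)$, and for small $\tau$ all $p_y\ge1/(2K)$. Since $a,b\ne0$, both $|p_1-p_2|$ and $|\psi_{11}-\psi_{22}|$ are of order $\tau^r$. Taking $\tau$ to be a small constant multiple of $\epsilon$ completes the proof. ∎

**Proof of the upper bound in Theorem 1(a).** Since $\psi^i_{ky}\le\epsilon$ for $y\ne k$, Eq. (1) gives
$$0\le M(\{k\},S)-p_k\prod_{i\in S}\psi^i_{kk}\le\epsilon^{|S|}.\tag{3}$$
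The subtracted term is at least $p_{\min}2^{-|S|}$. Hence, for $|S|=d$ and $i\in S$,
$$\frac{M(\{k\},S)}{M(\{k\},S\setminus\{i\})}=\psi^i_{kk}+O(\epsilon^{d-1}).$$
The moments thus determine every diagonal entry up to $O(\epsilon^{d-1})$. By (3), the same holds for $p_k$. ∎

**Proof of Theorem 1(b).** Fix $k$ and $i$, and let $a=(\psi^j_{kk})_j$ and $a'=(\psi'^{\,j}_{kk})_j$. Choose $2K-2$ distinct classifiers other than $i$, and index them as $j(y),j'(y)$ for $y\ne k$. The polynomial
$$q(x)=\prod_{y\ne k}\big(x_{j(y)}-\psi^{j(y)}_{ky}\big)\big(x_{j'(y)}-\psi'^{\,j'(y)}_{ky}\big)$$
is multilinear with bounded coefficients, and $q(a),q(a')\ge(1-2\epsilon)^{2K-2}$.

For any multilinear $g$, conditional independence gives
$$\mathbb E\,g\big(f_1^{\{k\}},\dots,f_m^{\{k\}}\big)=\sum_yp_y\,g(\psi^1_{ky},\dots,\psi^m_{ky}).$$
If $q$ divides $g$, only the term $y=k$ survives, in either model. Taking $g=q\cdot(x_i-a_i')$, which has degree $2K-1$, yields
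$$p_kq(a)(a_i-a_i')=O(\delta).$$
As $i$ was arbitrary, $a-a'=O(\delta)$. Taking $g=q$ yields $p_kq(a)-p_k'q(a')=O(\delta)$, and hence $p_k-p_k'=O(\delta)$. ∎

**Proof of Theorem 2.** For a vector $\ell\in\mathbb R^K$ with sum one, write $\ell(A)=\sum_{k\in A}\ell_k$ and
$$\Phi(\ell)=\big(\ell(A)^j\big)_{A\in\mathcal F,\ 1\le j\le d}.$$
If $\psi$ has columns $\ell^1,\dots,\ell^K$, its vector of moments is $\sum_yp_y\Phi(\ell^y)$.

Let $\xi=e_1-e_2$, and let $\mathcal L$ be the span of the derivatives $\partial_\xi\Phi(\ell)$ over all $\ell$. These vanish on splits that do not separate 1 and 2, so $\dim\mathcal L\le hd\le K-2$. By integration, $\Phi(\ell+x\xi)-\Phi(\ell)\in\mathcal L$ for every $x$.

For $y=1,2$, take $\ell^y=(1-\epsilon)e_y+(\epsilon/K)\mathbf 1$. Then $\Phi(\ell^1)-\Phi(\ell^2)\in\mathcal L$. For $y\ge3$, we choose $\ell^y$ in the relatively open set $U_y$ of positive probability vectors whose $y$-th entry exceeds $1-\epsilon$. Since $\partial_\xi\Phi$ is polynomial, its values on each $U_y$ span $\mathcal L$. We can therefore choose the columns one at a time so that the vectors $\partial_\xi\Phi(\ell^y)$, $y\ge3$, span $\mathcal L$.

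Let $p$ be uniform. The map
$$(x_3,\dots,x_K)\mapsto\frac1K\sum_{y\ge3}\big[\Phi(\ell^y+x_y\xi)-\Phi(\ell^y)\big]\in\mathcal L$$
has a surjective derivative at the origin. For small $\delta>0$, it therefore takes the value $-\delta[\Phi(\ell^1)-\Phi(\ell^2)]$ at a point close to the origin. Moving the columns accordingly and replacing $p$ by $p+\delta\xi$ leaves all the moments unchanged. Both models are positive and $\epsilon$-accurate. ∎

## Appendix C. Ambiguity With All Splits

**Proof of Lemma 2.** The classes are the leaves $y=(j,\omega)$, where $\omega\in\{\pm1\}^{D_j}$, with probabilities $P_j2^{-D_j}$. The labels are $1,2,3$ and the internal nodes, so there are as many labels as classes. We match them below.

Put $W(y)=\sum_ls_{jl}\omega_l$. For a node $a=(j,\omega_1,\dots,\omega_{l-1})$ at level $l$, define the Haar function
$$g_a(y)=\begin{cases}-2s_{jl}\,\omega_l&\text{if }y\text{ lies below }a,\\0&\text{otherwise.}\end{cases}$$
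Then $\sum_ag_a=-2W$. Let $D=\max_jD_j$, and for $1\le l\le D$ let $\eta_l=\frac s2(1+l/D)$. For $y$ in tree $j$, set
$$R_1(y)=W(y)+\alpha_j+c,\qquad R_2(y)=W(y)+\beta_j+c,\qquad R_3(y)=c'-\alpha_j-\beta_j.$$
For a node $a$ at level $l$ of tree $j$, set $R_a=g_a-2s_{jl}+\eta_l$.

The sum of all these rows is constant in $y$. Hence, for a constant $L>\max|R_k(y)|$ and a suitable $Z>0$,
$$\psi_{ky}=(R_k(y)+L)/Z$$
is a positive matrix whose columns sum to one.

*The largest entry of each column.* The row $R_a$ equals $\eta_l>s/2$ on the leaves below $a$ with $\omega_l=-1$. Elsewhere it is at most $\eta_l-2s\le-s$. At the leaf $(j,+,\dots,+)$, the values of $R_1,R_2,R_3$ form the $j$-th column in (T2). They are no larger at the other leaves of that tree, so they never exceed $s/2$.

It follows that label $j$ is the unique maximizer at $(j,+,\dots,+)$. At any other leaf, the unique maximizer is the deepest node at which its path takes the sign $-1$. This is a bijection between leaves and labels, and we name each leaf accordingly. In particular, $p_j=P_j2^{-D_j}$ for $j=1,2,3$.

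*Invertibility.* The row space of $\psi$ contains the constant function, and hence every $g_a$. The Haar functions span all functions with mean zero on each tree, including $W$. The row space thus also contains $y\mapsto\alpha_j$ and $y\mapsto\beta_j$. By (T1), these two functions and the constant span all functions that are constant on each tree. So $\psi$ is invertible, and the model is regular.

*The moments.* By (2), we must compare $V_{B\cup\{1\}}$ and $V_{B\cup\{2\}}$ for every set $B$ disjoint from $\{1,2\}$. Since $V_{\mathcal Y\setminus A}=1-V_A$, we may assume that $3\notin B$. Thus $B$ is a set of nodes, and on tree $j$,
$$W_B:=W+\sum_{a\in B}g_a=\sum_ls_{jl}\,\varepsilon_l\,\omega_l.$$
Here $\varepsilon_l=-1$ if $(j,\omega_1,\dots,\omega_{l-1})\in B$, and $\varepsilon_l=1$ otherwise.

As $\varepsilon_l$ depends only on earlier signs, $\omega\mapsto(\varepsilon_l\omega_l)_l$ is a bijection of $\{\pm1\}^{D_j}$. Given that $Y$ is in tree $j$, the variable $W_B$ therefore has moment generating function $\phi_j$, *whatever the set $B$*.

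Let $\jmath$ be the tree containing $Y$. The variables $V_{B\cup\{1\}}$ and $V_{B\cup\{2\}}$ are images of $W_B+\alpha_\jmath$ and $W_B+\beta_\jmath$ under the same affine map. The moment generating functions of the latter two differ by the left side of (T3). Hence their first $d$ moments agree. ∎

**Proof of Theorem 3(a).** Let $D=\lceil\log_2K\rceil-2$, and take trees of depths $0,D,D$. They have $2^{D+1}+1\le K$ leaves. Fix $\rho>1$, and let $\mu>0$ be small.

Write $H(x)=\sinh(x)/x$ and $\log H(x)=\sum_{k\ge1}b_kx^{2k}$. Since $\cosh x=H(2x)/H(x)$,
$$\log\Big[H(\delta t)\prod_ls_l^{\,0}\cosh(s_lt)\Big]=\sum_{k\ge1}b_kt^{2k}\Big[\delta^{2k}+(4^k-1)\sum_ls_l^{2k}\Big].\tag{4}$$
Set $\lambda_2=1$ and $\lambda_3=1-\mu$. For $j=2,3$, we seek positive numbers $\delta_j,s_{j1},\dots,s_{jD}$ such that
$$\delta_j^{2k}+(4^k-1)\sum_ls_{jl}^{2k}=\lambda_j^{2k}+(\mu/\rho)^{2k}-\mu^{2k},\qquad1\le k\le D+1.\tag{5}$$

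After dividing the unknowns by $\lambda_j$, the right sides become $1+O(\mu^2)$. When they equal 1, the choice $s_l=2^{-l}$, $\delta=2^{-D}$ is a solution, by telescoping. This is Viète's formula.

At this solution, the Jacobian with respect to the logarithms of the unknowns has columns
$$\big(2k(4^{-(l-1)k}-4^{-lk})\big)_k\quad(1\le l\le D),\qquad\big(2k\,4^{-Dk}\big)_k.$$
Column operations turn it into the nonsingular scaled Vandermonde matrix $(2k\,4^{-lk})$, with $0\le l\le D$. By the inverse function theorem, (5) has a solution
$$s_{jl}=\lambda_j2^{-l}+O(\mu^2),\qquad\delta_j=\lambda_j2^{-D}+O(\mu^2).$$
In particular, $\sigma_j+\delta_j=\lambda_j+O(\mu^2)$. With $F(t)=H(\mu t/\rho)/H(\mu t)$, Eqs. (4) and (5) give
$$\phi_j(t)H(\delta_jt)=H(\lambda_jt)F(t)+O(t^{2D+4}).\tag{6}$$

Now choose $(P_1,P_2,P_3)\propto(\rho,\ \lambda_2/\delta_2,\ \lambda_3/\delta_3)$ and
$$(\alpha_1,\beta_1)=\Big(1+\frac\mu\rho,\ 1-\frac\mu\rho\Big),\quad(\alpha_2,\beta_2)=(\mu-\delta_2,\ \mu+\delta_2),\quad(\alpha_3,\beta_3)=(\delta_3,-\delta_3).$$
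By (6), the left side of (T3) is a constant multiple of
$$F(t)\Big[e^t\sinh(\mu t)-e^{\mu t}\sinh t+\sinh((1-\mu)t)\Big]+O(t^{2D+5}).$$
The bracket vanishes identically. Thus (T3) holds with $d=2D+4=2\lceil\log_2K\rceil$.

As $\mu\to0$, the three points tend to $(1,1)$ and $\pm(2^{-D},-2^{-D})$, so (T1) holds for small $\mu$. With $c=-1$ and $c'=0$, the first column in (T2) is exactly $(\mu/\rho,-\mu/\rho,-2)$. Up to $O(\mu^2)$, the other two are
$$(\mu-2\delta_2,\ \mu,\ -2\mu)\qquad\text{and}\qquad(-\mu,\ -\mu-2\delta_3,\ 0).$$
Since $s$ stays bounded away from zero, (T2) also holds for small $\mu$.

Lemma 2 now gives a model with $p_1=P_1$, which tends to $\rho/(\rho+2^{D+1})$ as $\mu\to0$. Choosing first $\rho$ large and then $\mu$ small gives $p_1>1-\gamma$. The twin has $p_1'=p_2<\gamma$.

To reach exactly $K$ classes, add perfectly classified classes of small total probability, whose labels are not otherwise used. On these classes $V_A=V_{A^*}$, so the moments still agree. Finally, average $\psi$ with the matrix whose entries are all $1/K$. This makes it positive, and preserves regularity and the agreement of moments. ∎

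**Proof of Theorem 3(b).** Write $K=2^{r+1}$. Give trees 1 and 3 the steps $\sin(l\pi/r)$, $1\le l\le r-1$. Give tree 2 the steps $\sin((l-\frac12)\pi/r)$, $1\le l\le r$. There are $K$ leaves in total. Take $P_j=1/3$ and the three non-collinear points $(1,0),(-1,1),(0,-1)$.

For $1\le k<r$, the sum $\sum_{l=1}^r\sin^{2k}(x+l\pi/r)$ does not depend on $x$. So the two lists of steps have equal $2k$-th power sums for these $k$. Expanding $\log\cosh$ gives $\phi_1=\phi_3=\phi_2+O(t^{2r})$. The left side of (T3) is therefore
$$\tfrac23\big(\phi_1(t)-\phi_2(t)\big)\sinh t=O(t^{2r+1}).$$

Next, $s=\sin\frac\pi{2r}\ge1/r$, $\sigma_1=\sigma_3=\cot\frac\pi{2r}$ and $\sigma_2=1/s$. Hence
$$\kappa:=\tfrac12(\sigma_2-\sigma_1)=\tfrac12\tan\tfrac\pi{4r}\le s/2.$$
With $c=-1-(\sigma_1+\sigma_2)/2$ and $c'=-1$, the columns in (T2) are
$$(-\kappa,\,-1-\kappa,\,-2),\qquad(\kappa-2,\,\kappa,\,-1),\qquad(-1-\kappa,\,-2-\kappa,\,0).$$
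Thus Lemma 2 applies with $d=2r$. It gives $p_1=4/(3K)$ and $p_2=2/(3K)$, and every class has one of these two probabilities.

For the conditioning, note that $|R_k(y)|=O(r)$, so we may take $L=O(r)$ and $Z=O(Kr)$. By the proof of Lemma 2, the gap in each column is at least $s/(2rZ)=\Omega(K^{-1}r^{-3})$. The invertibility argument writes the indicator of each leaf as a combination of the $g_a$, the functions $y\mapsto\alpha_j$ and $y\mapsto\beta_j$, and the constant, with coefficients $O(1/s)$. Each of these is a combination of rows of $\psi$ with coefficients $K^{O(1)}$. Hence $\|\psi^{-1}\|\le K^{O(1)}$. ∎

**Proof of Lemma 3.** Two laws with at most $K$ atoms each and the same first $2K-1$ moments coincide, by the Vandermonde determinant. So the given moments determine the law of $V_A$ for $|A|\le2$. They therefore determine the matrix
$$G_{kl}(t)=\sum_yp_y\,e^{t(\psi_{ky}+\psi_{ly})},$$
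whose diagonal entries are $\mathbb E\exp(2tV_{\{k\}})$.

Write $G=U\Gamma U^T$, where $U_{ky}=e^{t(\psi_{ky}-\psi_{yy})}$ and $\Gamma=\operatorname{diag}(p_ye^{2t\psi_{yy}})$. By regularity, $U\to I$ as $t\to\infty$. If a second regular model has the same $G$, then
$$(U'^{-1}U)\,\Gamma=\Gamma'\,(U^{-1}U')^T.$$
Comparing diagonal entries gives $\Gamma_{kk}/\Gamma'_{kk}\to1$. Hence $\psi_{kk}=\psi_{kk}'$ and $p_k=p_k'$. ∎

## Appendix D. Estimation of the Confusion Matrix

**Proof of the lower bounds in Theorem 4.** Let $T$ be the antisymmetric matrix whose only nonzero entries are $T_{21}=T_{32}=T_{13}=1$ and $T_{12}=T_{23}=T_{31}=-1$. Its rows and columns sum to zero. For small $|t|$, define the positive $\epsilon$-accurate matrix
$$\psi^{(t)}_{ky}=(1-\epsilon)\mathbf 1\{k=y\}+\epsilon/K+t\,T_{ky}/p_y.$$

Suppose first that three classes are equally likely, say $p_1=p_2=p_3$. Exchanging the names of any two of them turns $\psi^{(t)}$ into $\psi^{(-t)}$ and leaves $p$ unchanged. Every split fails to separate some two of these three classes. By (2), applied to that pair, $V_A$ has the same law under both matrices. Lemma 1, with a fixed $t\ne0$, proves part (a).

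For general $p$, the moment $\mathbb E V_A^j$ is a polynomial in $t$ with linear coefficient
$$j\sum_y\psi^{(0)}(A|y)^{j-1}\sum_{k\in A}T_{ky}.$$
The factor $\psi^{(0)}(A|y)$ is constant on $A$ and on its complement. By antisymmetry, $\sum_{k,y\in A}T_{ky}=0$. Since the rows of $T$ sum to zero, also $\sum_{k\in A,\,y\notin A}T_{ky}=0$. So the linear coefficient vanishes.

All moments at $t$ and $-t$ therefore differ by $O(t^3)$, while the two matrices differ by order $t$. Lemma 1 with $t=n^{-1/6}$ gives $\mathcal R_n(p)\ge cn^{-1/6}$ for large $n$. ∎

**Proof of the upper bound in Theorem 4.** Consider two models in $\Theta_\epsilon$ with identical classifiers, the first with class probabilities $p$. Suppose that their moments up to order $2K-1$ differ by at most $\delta\le1$ on all splits with $|A|\le2$. We show that $\psi-\psi'=O(\delta^{1/3})$, with a constant depending only on $K,p,p_{\min},\epsilon$. By Theorem 1(b), their class probabilities and diagonals differ by $O(\delta)$.

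Fix $A=\{k,l\}$, and put $u=\psi(A|k)$ and $v=\psi(A|l)$, with $u',v'$ defined likewise. These four numbers lie in $[1-\epsilon,1]$. The $2K-4$ numbers $\psi(A|y)$ and $\psi'(A|y)$ with $y\notin A$ lie in $[0,\epsilon]$. Let $q$ be the monic polynomial with the latter numbers as roots.

For $0\le j\le3$, let $h_j$ be the cubic Hermite interpolant of $z^j/q(z)$ at $u,v,u',v'$, counted with multiplicity. On $[1-\epsilon,1]$ we have $q\ge(1-2\epsilon)^{2K-4}$. So $z^j/q(z)$ and its first three derivatives are uniformly bounded there. By Newton's interpolation formula, the coefficients of $h_j$ are uniformly bounded too.

The polynomial $qh_j$ has degree at most $2K-1$, and
$$\mathbb E\,(qh_j)(V_A)=p_ku^j+p_lv^j=:\nu_j,$$
with the same formula in the second model. Hence $\nu_j-\nu_j'=O(\delta)$ for $j\le3$. Direct expansion gives
$$\nu_0^2\nu_3-3\nu_0\nu_1\nu_2+2\nu_1^3=p_kp_l(p_l-p_k)(u-v)^3.$$
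If $p_k\ne p_l$, it follows that $(u-v)^3-(u'-v')^3=O(\delta)$. Since $|a-b|^3\le4|a^3-b^3|$ for real $a,b$, we get
$$(u-v)-(u'-v')=O(\delta^{1/3}).$$
Together with $\nu_1-\nu_1'=O(\delta)$, this gives $u-u'=O(\delta^{1/3})$. As $u=\psi_{kk}+\psi_{lk}$, we conclude that $\psi_{lk}-\psi_{lk}'=O(\delta^{1/3})$ whenever $p_l\ne p_k$.

No three classes are equally likely, so at most one entry of each column remains. It obeys the same bound, because the column sums to one.

Finally, choose the model in $\Theta_\epsilon$ with identical classifiers whose moments on these splits are closest, in the maximum norm, to the empirical ones. The distance $\delta$ between its moments and the true ones is at most twice the sampling error, so $\mathbb E\,\delta=O(n^{-1/2})$ uniformly in $\psi$. By Jensen's inequality, the expected error of its confusion matrix is $O(n^{-1/6})$. ∎
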